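# A Short Proof of Global Geometric Convergence for Accelerated Path-following Iterative Shrinkage Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhao and Liu (2016): their accelerated path-following iterative shrinkage thresholding algorithm (APISTA) converges geometrically to a unique sparse local optimum of a nonconvex regularized problem. The difficult part is to show that the iterates stay sparse. Earlier analyses obtain this through a chain of estimation error bounds. We instead use one lower bound on the objective and one trial step: if too many irrelevant coordinates could survive thresholding, moving them all by the same amount would violate the lower bound. The same lower bound yields the warm start, the existence of the local optimum, and the final accuracy. We recover all four conclusions of the theorem with the same or smaller constants, and relax the required sparsity level from $(144\kappa^2+250\kappa)s^*$ to $25\kappa s^*$.

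## 1 Introduction

Sparse estimators in high dimensions are commonly defined by regularized optimization. Statisticians have studied the $\ell_1$ penalty and its less biased nonconvex relatives (Tibshirani, 1996; Fan and Li, 2001; Zhang, 2010), typically assuming that the loss has curvature along sparse directions (Zhang and Huang, 2008; Bickel et al., 2009). Optimizers have developed proximal gradient and coordinate descent methods to compute them (Nesterov, 2013; Friedman et al., 2007). Such a method benefits directly from sparse curvature when its iterates are sparse.

Xiao and Zhang (2013) prove that path-following keeps the proximal gradient iterates for the Lasso sparse. Wang et al. (2014) extend this to nonconvex problems, and Eghbali and Fazel (2017) extend it to least squares with decomposable norms. These proofs share three steps:

1. A small KKT residual implies a small objective value.
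2. A small objective value implies small estimation and prediction errors.
3. Small errors imply that few coordinates survive thresholding.

Zhao and Liu (2016) add a coordinate descent subroutine to obtain APISTA. Their main theorem (Theorem 4.6 there) establishes its global geometric convergence. The proof imports seven statements from Wang et al. (2014), as well as the existence and uniqueness of the sparse local optimum.

We prove this theorem without importing any of them. Our main step, Lemma 4.3, passes directly from the objective value to sparsity. It needs no cone condition, no case distinction, and no bound on the prediction or gradient error. Its only inputs are smoothness and an elementary lower bound, Lemma 4.2, which we then reuse for the rest of the theorem. Once sparsity is known, the contraction estimates are standard. We prove them in full and identify their sources in §5.

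NOTATIONS: We write $\|v\|_p$ for the $\ell_p$ norm, $\mathrm{supp}(v)$ for the support, and $\|v\|_0=|\mathrm{supp}(v)|$. For an index set $\mathcal A$, its complement is $\mathcal A^\perp$ and the corresponding subvector is $v_{\mathcal A}$. The $j^{\text{th}}$ partial derivative is $\nabla_j$, and $\mathrm{sign}(0)=0$.

## 2 Background and Problem Setup

The target $\theta^*\in\mathbb R^d$ has support $\mathcal S$, with $|\mathcal S|\le s^*$ for an integer $s^*\ge1$. The objective is
$$\mathcal F_\lambda(\theta)=\mathcal L(\theta)+\sum_{j=1}^d r_\lambda(\theta_j),\qquad\lambda>0.$$

### 2.1 Nonconvex Regularization Functions

Write $r_\lambda(u)=\lambda|u|+h_\lambda(u)$ with $h_\lambda$ differentiable. Of the conditions in Zhao and Liu (2016), we use only the following, for a fixed $\alpha\ge0$:
$$h_\lambda'(0)=0,\qquad |h_\lambda'|\le\lambda,\qquad -\alpha\le\frac{h_\lambda'(b)-h_\lambda'(a)}{b-a}\le0\quad(a\ne b).\tag{2.1}$$
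They hold for $\ell_1$, SCAD and MCP. They imply that $\mathrm{sign}(u)\,r_\lambda'(u)\in[0,\lambda]$ for $u\neq0$.

### 2.2 Loss Function and KKT Residual

The loss $\mathcal L$ is twice continuously differentiable and may be nonconvex. An example is the indefinite quadratic loss that arises in semiparametric graph estimation. Set $\widetilde{\mathcal L}_\lambda(\theta)=\mathcal L(\theta)+\sum_jh_\lambda(\theta_j)$, so that $\mathcal F_\lambda=\widetilde{\mathcal L}_\lambda+\lambda\|\cdot\|_1$, and define
$$\partial\mathcal F_\lambda(\theta)=\nabla\widetilde{\mathcal L}_\lambda(\theta)+\lambda\,\partial\|\theta\|_1,\qquad\omega_\lambda(\theta)=\min_{g\in\partial\mathcal F_\lambda(\theta)}\|g\|_\infty.$$
Thus $g\in\partial\mathcal F_\lambda(\theta)$ means that $g_j-\nabla_j\mathcal L(\theta)$ equals $r'_\lambda(\theta_j)$ when $\theta_j\ne0$, and lies in $[-\lambda,\lambda]$ otherwise. For $0<\lambda'\le\lambda$, we have $|r'_\lambda-r'_{\lambda'}|\le\lambda$ by §2.1, and every point of $[-\lambda,\lambda]$ is within $\lambda$ of $[-\lambda',\lambda']$. Hence
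$$\omega_{\lambda'}(\theta)\le\omega_\lambda(\theta)+\lambda.\tag{2.2}$$

## 3 Method

We recall the three nested loops of APISTA.

### 3.1 Path-following Optimization Scheme

Let $\lambda_0=\|\nabla\mathcal L(0)\|_\infty>0$ and $\lambda_K=\eta^K\lambda_0$. The path begins at $\widehat\theta^{\{0\}}=0$, for which $\omega_{\lambda_0}(0)=0$, with step size parameter $L_{\min}$. Stage $K=1,\dots,N$ runs the subroutine AISTA with $\lambda=\lambda_K$. It starts from the solution and step size parameter of the preceding stage, and returns $\widehat\theta^{\{K\}}$.

### 3.2 The AISTA Subroutine

Define
$$\mathcal Q_{\lambda,L}(z;x)=\widetilde{\mathcal L}_\lambda(x)+(z-x)^T\nabla\widetilde{\mathcal L}_\lambda(x)+\frac L2\|z-x\|_2^2+\lambda\|z\|_1.$$
Its minimizer $\mathcal T_{\lambda,L}(x)$ is obtained by soft thresholding, so
$$[\mathcal T_{\lambda,L}(x)]_j\ne0\iff|Lx_j-\nabla_j\widetilde{\mathcal L}_\lambda(x)|>\lambda.\tag{3.1}$$
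Iteration $m=0,1,\dots$ starts from $x=\theta^{[m]}$ and has two parts.

**(I) Proximal Gradient Iteration:** The current $L$ is doubled, zero or more times, until $y=\mathcal T_{\lambda,L}(x)$ satisfies
$$\mathcal F_\lambda(y)\le\mathcal Q_{\lambda,L}(y;x).\tag{3.2}$$
Then $\theta^{[m+0.5]}=y$.

**(II) Coordinate Descent Subroutine:** The cyclic coordinate descent algorithm (CCDA) starts at $\theta^{(0)}=y$. One iteration, from $\theta^{(t)}$ to $\theta^{(t+1)}$, minimizes $\mathcal F_\lambda$ exactly over each coordinate of $\mathcal A=\mathrm{supp}(y)$ in turn. The last iterate becomes $\theta^{[m+1]}$.

### 3.3 Stopping Criteria

CCDA stops once $\|\theta^{(t+1)}-\theta^{(t)}\|_2\le\delta_0\lambda$. Stage $K$ stops once $\omega_{\lambda_K}(\theta^{[m+0.5]})\le\delta_K\lambda_K$, and returns $\widehat\theta^{\{K\}}=\theta^{[m+0.5]}$.

## 4 Theory

The first assumption is that of Zhao and Liu (2016).

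**Assumption 4.1.** The parameters satisfy $\eta\in[0.9,1)$, $\ \delta_0,\dots,\delta_N\in(0,1/4]$, and $\lambda_N\ge8\|\nabla\mathcal L(\theta^*)\|_\infty$.

The second concerns curvature along sparse directions.

**Definition 4.1.** Let $\rho_+(k)$ and $\rho_-(k)$ be the supremum and infimum of $v^T\nabla^2\mathcal L(\theta)v$ over all $\theta$ and all unit vectors $v$ with $\|v\|_0\le k$. Let $\widetilde\rho_-(k)=\rho_-(k)-\alpha$.

**Assumption 4.2.** For some integer $\widetilde s$,
$$\rho:=\rho_+(s^*+2\widetilde s)<\infty,\qquad\mu:=\widetilde\rho_-(s^*+2\widetilde s)>0,\qquad\widetilde s\ge25\kappa s^*,\quad\text{where }\kappa=\rho/\mu.$$

Zhao and Liu (2016) require $\widetilde s\ge(144\kappa^2+250\kappa)s^*$, which is stronger. We initialize the step size parameter as in their analysis (their Remark 4.2 and Appendix B), with $\rho_+(1)\le L_{\min}\le2\rho$.

Both assumptions are in force from now on, and $\lambda$ denotes any number with $\lambda\ge\lambda_N$. We abbreviate
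$$\bar s=s^*+\widetilde s,\qquad\nu=\widetilde\rho_-(\bar s)\ge\mu,\qquad B_\lambda=\lambda^2s^*/\nu,$$
and define
$$\Omega=\{\theta:\|\theta_{\mathcal S^\perp}\|_0\le\widetilde s\},\qquad\Omega_\lambda=\{\theta\in\Omega:\mathcal F_\lambda(\theta)\le\mathcal F_\lambda(\theta^*)+5B_\lambda\}.$$

The sparse eigenvalues enter through the usual Taylor estimates, proved in Appendix A.

**Lemma 4.1.** Let $v=y-x$ be supported in a set $\mathcal U$ with $|\mathcal U|\le k\le s^*+2\widetilde s$. For all $g\in\partial\mathcal F_\lambda(x)$ and $j\in\mathcal U$,
$$\frac{\widetilde\rho_-(k)}2\|v\|_2^2\le\widetilde{\mathcal L}_\lambda(y)-\widetilde{\mathcal L}_\lambda(x)-v^T\nabla\widetilde{\mathcal L}_\lambda(x)\le\frac{\rho_+(k)}2\|v\|_2^2,\tag{4.1}$$
$$\mathcal F_\lambda(y)\ge\mathcal F_\lambda(x)+g^Tv+\frac{\widetilde\rho_-(k)}2\|v\|_2^2,\tag{4.2}$$
$$|\nabla_j\widetilde{\mathcal L}_\lambda(y)-\nabla_j\widetilde{\mathcal L}_\lambda(x)|\le\sqrt{\rho_+(1)\rho_+(k)}\,\|v\|_2.\tag{4.3}$$

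### 4.1 Solution Sparsity

On sparse vectors, the objective grows linearly away from $\theta^*$, up to an additive error.

**Lemma 4.2** (Approximate Sharpness)**.** If $\|z-\theta^*\|_0\le k\le s^*+2\widetilde s$, then
$$\mathcal F_\lambda(z)\ge\mathcal F_\lambda(\theta^*)+\frac{7\lambda}8\|z-\theta^*\|_1-\frac{2\lambda^2s^*}{\widetilde\rho_-(k)}.$$

Appendix B contains the proof. For $z\in\Omega$ we may take $k=\bar s$, and the last term becomes $2B_\lambda$. In particular,
$$\mathcal F_\lambda(x)-\mathcal F_\lambda(z)\le7B_\lambda\qquad\text{for }x\in\Omega_\lambda,\ z\in\Omega.\tag{4.4}$$

Applying Lemma 4.2 at one trial point gives the central lemma.

**Lemma 4.3** (Sparsity)**.** For $x\in\Omega_\lambda$, the set
$$\mathcal E(x)=\{j\notin\mathcal S:\ |\nabla_j\widetilde{\mathcal L}_\lambda(x)|+2\rho|x_j|\ge\lambda\}$$
has fewer than $\widetilde s$ elements.

Appendix C contains the proof. By (3.1), $\mathcal T_{\lambda,L}(x)$ is supported in $\mathcal S\cup\mathcal E(x)$ for every $0<L\le2\rho$. The lemma therefore covers all these step sizes at once, whether or not the line search accepts them.

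### 4.2 Computational Theory

We treat the loops from the innermost outward. Let
$$q=\frac{\bar s\,\rho_+^2(\bar s)}{\bar s\,\rho_+^2(\bar s)+\widetilde\rho_-(1)\,\nu}<1.$$

**Theorem 4.4** (Convergence of CCDA)**.** If $\theta^{(0)}\in\Omega_\lambda$, then CCDA stays in $\Omega_\lambda$, never increases $\mathcal F_\lambda$, and satisfies
$$\|\theta^{(t+1)}-\theta^{(t)}\|_2^2\le\frac{14B_\lambda}{\widetilde\rho_-(1)}\,q^t.$$

The proof is in Appendix D. Thus CCDA terminates, and it cannot undo the progress of a proximal gradient iteration.

**Theorem 4.5** (Convergence of AISTA)**.** Exactly one point $\bar\theta^\lambda\in\Omega$ satisfies $\omega_\lambda(\bar\theta^\lambda)=0$. It minimizes $\mathcal F_\lambda$ over $\Omega$ and is a local minimizer over $\mathbb R^d$. If AISTA starts with $\theta^{[0]}\in\Omega_\lambda$ and $L\in[\rho_+(1),2\rho]$, then all its iterates lie in $\Omega_\lambda$, $L$ remains in this interval, and
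$$\mathcal F_\lambda(\theta^{[m]})-\mathcal F_\lambda(\bar\theta^\lambda)\le\Big(1-\frac1{2\kappa}\Big)^m\big[\mathcal F_\lambda(\theta^{[0]})-\mathcal F_\lambda(\bar\theta^\lambda)\big],\tag{4.5}$$
$$\omega_\lambda^2(\theta^{[m+0.5]})\le84\,\kappa s^*\lambda^2\Big(1-\frac1{2\kappa}\Big)^m.\tag{4.6}$$

The proof is in Appendix E. It remains to show that each stage starts in its own set $\Omega_\lambda$.

**Theorem 4.6** (Warm Start)**.** If $x\in\Omega$ and $\omega_\lambda(x)\le\lambda/4$, then
$$\frac{5\lambda}8\|x-\theta^*\|_1+\frac\nu2\|x-\theta^*\|_2^2\le2B_\lambda,\tag{4.7}$$
$$\mathcal F_{\lambda'}(x)\le\mathcal F_{\lambda'}(\theta^*)+4B_\lambda\qquad\text{for all }\lambda'\in[\lambda_N,\lambda].\tag{4.8}$$

The proof is in Appendix F. Inequality (4.7) also gives the statistical error of $\bar\theta^\lambda$ and of each output solution: at most $16\lambda s^*/(5\nu)$ in $\ell_1$ and $2\lambda\sqrt{s^*}/\nu$ in $\ell_2$. We now state the main theorem.

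**Theorem 4.7** (Global Geometric Convergence of APISTA)**.** Under Assumptions 4.1 and 4.2, let
$$C_1=\frac2{\log(1/q)},\quad C_2=\sqrt{\frac{21s^*}{\widetilde\rho_-(s^*+\widetilde s)\,\widetilde\rho_-(1)}},\quad C_3=\frac{2}{-\log\big(1-\frac1{8\kappa}\big)},\quad C_4=10\sqrt{\kappa s^*}.$$
The following hold for $K=1,\dots,N$.

(1) Each call of CCDA in stage $K$ makes at most $T_0=\max\{1,\,C_1\log(C_2/\delta_0)\}$ iterations.

(2) Stage $K$ makes at most $C_3\log(C_4/\delta_K)$ proximal gradient iterations.

(3) The whole path takes at most $T_0\sum_{K=1}^NC_3\log(C_4/\delta_K)$ coordinate descent iterations.

(4) The output of stage $K$ satisfies
$$\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\bar\theta^{\lambda_N})\le\big[\mathbb 1(K<N)+\delta_K\big]\cdot\frac{7\lambda_K^2s^*}{\widetilde\rho_-(s^*+\widetilde s)}.$$

The proof is in Appendix G. This is Theorem 4.6 of Zhao and Liu (2016), under a weaker condition on $\widetilde s$ and with $7$ in place of $105$ in Result (4).

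**Remark 4.8.** We make two necessary corrections to the printed statement. First, the logarithms in $C_1$ and $C_3$ are signed so that these constants are positive. Second, $T_0$ includes a maximum with $1$, because CCDA always makes one iteration. Without it the bound can be negative: for the $\ell_1$ penalty, scaling up $\mathcal L$ preserves the assumptions and sends $C_2$ to zero. The maximum has no effect when $C_2\ge1$. This includes the graph estimation problem, where $\rho_+(1)=1$.

**Remark 4.9.** The proofs use $\rho$ only as an upper bound on $\rho_+(s^*+2\widetilde s)$. They therefore cover a larger fixed step size parameter $L$, after replacing $\rho$ by $L$ throughout, including in $\kappa$.

## 5 Discussions

The table shows what replaces each result that Zhao and Liu (2016) take from Wang et al. (2014).

| Imported result (their numbering) | Purpose | Replacement |
|---|---|---|
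| Lemma 4.1 | Restricted convexity and smoothness | Taylor's formula |
| Lemma B.2 | Sparsity of the iterates | Lemma 4.2 at one trial point |
| Lemmas B.1, C.1 and Theorem 4.5 | Warm start and objective gaps | Lemma 4.2 and (F.1) |
| Existence and uniqueness of $\bar\theta^\lambda$ | Limit of the iterates | Minimization over $\Omega$ and (E.1) |
| Lemmas B.3 and C.2 | Contraction and KKT residual | (E.2) and (E.3) |

There are two main savings. First, we keep the $\ell_1$ term in Lemma 4.2, where it pays for the penalty incurred by the trial step. Large gradients and large existing coordinates are then counted together. Second, we pass only an objective bound from one stage to the next, so the crude estimate (2.2) suffices. We need neither the bound $\omega_{\lambda_K}(\widehat\theta^{\{K-1\}})\le\lambda_K/2$ nor the condition $|h'_\lambda-h'_{\lambda'}|\le|\lambda-\lambda'|$ of Wang et al. (2014).

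Several ingredients are borrowed.

- The induction over sparse sublevel sets, the control of the line search, and the residual estimate follow Xiao and Zhang (2013) and Wang et al. (2014).
- The comparison along a segment in (E.2) is due to Nesterov (2013). Appendix D is essentially the coordinate descent argument of Zhao and Liu (2016).
- Lemma 4.2 is a form of the basic inequality of Lasso theory (Bickel et al., 2009). Its name follows Adcock et al. (2023).
- Bounding a gradient by taking a trial step against a lower bound is classical (Nesterov, 2004, Theorem 2.1.5). Charging a decrease of the objective to each activated coordinate appears in Zhao et al. (2018).

Our contribution is the direct proof of Lemma 4.3 and the reduction of the remaining analysis to Lemma 4.2. A sparsity level linear in $\kappa$ was already known for convex least squares (Xiao and Zhang, 2013; Eghbali and Fazel, 2017). The nonconvex analyses of Wang et al. (2014), Zhao and Liu (2016), Li et al. (2017) and Zhao et al. (2018) assume a level quadratic in $\kappa$. We do not revisit the separate probabilistic results of Zhao and Liu (2016) on transelliptical models.

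## A Proof of Lemma 4.1

*Proof.* For $t\in(0,1]$, write $\nabla\widetilde{\mathcal L}_\lambda(x+tv)-\nabla\widetilde{\mathcal L}_\lambda(x)=tH_tv$. Here $H_t$ is the average of $\nabla^2\mathcal L$ over the segment from $x$ to $x+tv$, plus a diagonal matrix whose entries lie in $[-\alpha,0]$ by (2.1). The $\mathcal U\times\mathcal U$ block of $H_t$ has eigenvalues in $[\widetilde\rho_-(k),\rho_+(k)]\subset(0,\infty)$ and diagonal entries at most $\rho_+(1)$.

Integrating $t\,v^TH_tv$ over $(0,1]$ gives (4.1). Adding the subgradient inequality for $\lambda\|\cdot\|_1$ gives (4.2). The Cauchy–Schwarz inequality $(H_1v)_j^2\le(H_1)_{jj}\,v^TH_1v$ gives (4.3). □

## B Proof of Lemma 4.2

*Proof.* Let $\Delta=z-\theta^*$. Choose $g\in\partial\mathcal F_\lambda(\theta^*)$ with $g_j=\nabla_j\mathcal L(\theta^*)+\lambda\,\mathrm{sign}(\Delta_j)$ for $j\notin\mathcal S$. For these $j$, Assumption 4.1 gives $g_j\Delta_j\ge\frac78\lambda|\Delta_j|$. For $j\in\mathcal S$ we have $|g_j|\le\frac98\lambda$, so
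$$g_j\Delta_j+\frac{\widetilde\rho_-(k)}2\Delta_j^2-\frac{7\lambda}8|\Delta_j|\ \ge\ \frac{\widetilde\rho_-(k)}2\Delta_j^2-2\lambda|\Delta_j|\ \ge\ -\frac{2\lambda^2}{\widetilde\rho_-(k)}.$$
Sum over all $j$ and apply (4.2) with $x=\theta^*$ and $y=z$. □

## C Proof of Lemma 4.3

*Proof.* Suppose that $\mathcal E(x)$ contains a set $\mathcal J$ of size $\widetilde s$. Put $c=7\lambda/8$ and $\gamma=c/(2\rho)$, and define
$$z_j=x_j-\gamma\,\mathrm{sign}\big(\nabla_j\widetilde{\mathcal L}_\lambda(x)\big)\quad(j\in\mathcal J),\qquad z_j=x_j\quad(j\notin\mathcal J).$$
By (4.1) and $\|z_{\mathcal J}\|_1-\|x_{\mathcal J}\|_1\le\gamma\widetilde s$,
$$\begin{aligned}
\mathcal F_\lambda(z)-c\|z_{\mathcal J}\|_1
&\le\mathcal F_\lambda(x)-c\|x_{\mathcal J}\|_1-\gamma\sum_{j\in\mathcal J}|\nabla_j\widetilde{\mathcal L}_\lambda(x)|+\frac{\rho\gamma^2}2\widetilde s+(\lambda-c)\gamma\widetilde s\\
&=\mathcal F_\lambda(x)-\gamma\sum_{j\in\mathcal J}\Big(|\nabla_j\widetilde{\mathcal L}_\lambda(x)|+2\rho|x_j|-\lambda\Big)-\frac{3c^2}{8\rho}\widetilde s\\
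&\le\mathcal F_\lambda(\theta^*)+\frac{5\lambda^2s^*}\mu-\frac{3c^2}{8\rho}\widetilde s.
\end{aligned}$$
The last line uses $x\in\Omega_\lambda$ and $\mathcal J\subseteq\mathcal E(x)$.

On the other hand, $\|z-\theta^*\|_0\le s^*+2\widetilde s$ and $\|z_{\mathcal J}\|_1\le\|z-\theta^*\|_1$. By Lemma 4.2, the left side is at least $\mathcal F_\lambda(\theta^*)-2\lambda^2s^*/\mu$. Therefore
$$\widetilde s\le\frac{8\rho}{3c^2}\cdot\frac{7\lambda^2s^*}\mu=\frac{512}{21}\kappa s^*<25\kappa s^*,$$
which contradicts Assumption 4.2. □

## D Proof of Theorem 4.4

*Proof.* Each coordinate problem is strongly convex by (4.2). Its solution keeps the support inside $\mathcal A$ and does not increase $\mathcal F_\lambda$, so the iterates stay in $\Omega_\lambda$. Note that $|\mathcal A|\le\bar s$, and put
$$G_t=\mathcal F_\lambda(\theta^{(t)})-\inf_{\mathrm{supp}(z)\subseteq\mathcal A}\mathcal F_\lambda(z),\qquad D_t=\|\theta^{(t+1)}-\theta^{(t)}\|_2^2.$$

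Let $w^j$ be the point just after coordinate $j$ is updated on the way from $\theta^{(t)}$ to $\theta^{(t+1)}$. Then $\nabla_j\widetilde{\mathcal L}_\lambda(w^j)+\lambda\xi_j=0$ for some $\xi_j\in\partial|\theta_j^{(t+1)}|$. Applying (4.2) at each $w^j$ with $k=1$ and summing gives
$$G_t-G_{t+1}\ge\widetilde\rho_-(1)D_t/2.\tag{D.1}$$

The same $\xi_j$ give $g\in\partial\mathcal F_\lambda(\theta^{(t+1)})$ with $g_j=\nabla_j\widetilde{\mathcal L}_\lambda(\theta^{(t+1)})-\nabla_j\widetilde{\mathcal L}_\lambda(w^j)$ for $j\in\mathcal A$. By (4.3), $g_j^2\le\rho_+^2(\bar s)D_t$. Minimizing the right side of (4.2) over $v$ supported in $\mathcal A$ yields
$$G_{t+1}\le\frac{\|g_{\mathcal A}\|_2^2}{2\nu}\le\frac{\bar s\,\rho_+^2(\bar s)}{2\nu}D_t.$$
Together with (D.1), this gives $G_{t+1}\le qG_t$. Since $G_0\le7B_\lambda$ by (4.4), we conclude that $D_t\le2G_t/\widetilde\rho_-(1)\le14B_\lambda q^t/\widetilde\rho_-(1)$. □

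## E Proof of Theorem 4.5

*Proof.* Let $x\in\Omega_\lambda$, $L\in[\rho_+(1),2\rho]$ and $y=\mathcal T_{\lambda,L}(x)$. By Lemma 4.3 and (3.1), $y\in\Omega$ and $\|y-x\|_0<s^*+2\widetilde s$. By (4.1), the test (3.2) holds if $L\ge\rho$, so the line search never takes $L$ above $2\rho$. Whenever (3.2) holds, the $L$-strong convexity of $\mathcal Q_{\lambda,L}(\cdot\,;x)$ gives
$$\mathcal F_\lambda(y)\le\mathcal Q_{\lambda,L}(y;x)\le\mathcal F_\lambda(x)-\frac L2\|y-x\|_2^2.\tag{E.1}$$
Hence $y\in\Omega_\lambda$. By Theorem 4.4 and induction, all iterates lie in $\Omega_\lambda$.

*The sparse local optimum.* By Lemma 4.2, $\mathcal F_\lambda$ is coercive on the closed set $\Omega$, so it has a minimizer $\bar\theta^\lambda$ there. Since $\theta^*\in\Omega$, this minimizer lies in $\Omega_\lambda$. Taking $x=\bar\theta^\lambda$ and $L=\rho$ in (E.1) forces $y=x$, which means that $\omega_\lambda(\bar\theta^\lambda)=0$. By (4.2) with $g=0$, any zero of $\omega_\lambda$ in $\Omega$ has a strictly smaller objective than every other point of $\Omega$. So there is only one.

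For $j\notin\mathcal S\cup\mathcal E(\bar\theta^\lambda)$, we have $\bar\theta_j^\lambda=0$ by (3.1), and $|\nabla_j\widetilde{\mathcal L}_\lambda|<\lambda$ on a small cube centered at $\bar\theta^\lambda$. Setting these coordinates to zero moves any point of the cube into $\Omega$ without increasing $\mathcal F_\lambda$. Thus $\bar\theta^\lambda$ is a local minimizer over $\mathbb R^d$.

*The objective gap.* Consider an accepted step from $x$ to $y$. Put $v=\bar\theta^\lambda-x$ and $\tau=1/(2\kappa)$, so that $L\tau\le\mu$. By (3.2), the minimality of $y$, the convexity of $\|\cdot\|_1$, and (4.1),
$$\begin{aligned}
\mathcal F_\lambda(y)&\le\mathcal Q_{\lambda,L}(x+\tau v;x)\\
&\le\mathcal F_\lambda(x)+\tau\Big[v^T\nabla\widetilde{\mathcal L}_\lambda(x)+\frac\mu2\|v\|_2^2+\lambda\|\bar\theta^\lambda\|_1-\lambda\|x\|_1\Big]\\
&\le\mathcal F_\lambda(x)-\tau\big[\mathcal F_\lambda(x)-\mathcal F_\lambda(\bar\theta^\lambda)\big].
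\end{aligned}\tag{E.2}$$
Since CCDA does not increase the objective, (4.5) follows.

*The residual.* The optimality condition for $y$ gives $\nabla\widetilde{\mathcal L}_\lambda(y)-\nabla\widetilde{\mathcal L}_\lambda(x)-L(y-x)\in\partial\mathcal F_\lambda(y)$. For each $j$, apply (4.3) with $\mathcal U=\mathrm{supp}(y-x)\cup\{j\}$, which has at most $s^*+2\widetilde s$ elements. Using $\rho_+(1)\le L\le2\rho$ and then (E.1), we obtain
$$\omega_\lambda^2(y)\le\big(\sqrt{L\rho}+L\big)^2\|y-x\|_2^2\le6\rho L\|y-x\|_2^2\le12\rho\big[\mathcal F_\lambda(x)-\mathcal F_\lambda(\bar\theta^\lambda)\big].\tag{E.3}$$
Now (4.6) follows from (4.5), (4.4) and $\rho B_\lambda\le\kappa s^*\lambda^2$. □

## F Proof of Theorem 4.6

*Proof.* Let $\Delta=x-\theta^*$, so that $\|\Delta\|_0\le\bar s$. For $\lambda'\in[\lambda_N,\lambda]$, (4.2) and Hölder's inequality give
$$\mathcal F_{\lambda'}(x)-\mathcal F_{\lambda'}(\theta^*)\le\omega_{\lambda'}(x)\|\Delta\|_1-\frac\nu2\|\Delta\|_2^2.\tag{F.1}$$
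When $\lambda'=\lambda$, the left side is at least $\frac78\lambda\|\Delta\|_1-2B_\lambda$ by Lemma 4.2. This proves (4.7), and in particular $\lambda\|\Delta\|_1\le\frac{16}5B_\lambda$. For general $\lambda'$, (2.2) gives $\omega_{\lambda'}(x)\le\frac54\lambda$, so the right side of (F.1) is at most $4B_\lambda$. □

## G Proof of Theorem 4.7

*Proof.* We claim that each stage ends with $\widehat\theta^{\{K\}}\in\Omega$, $\ \omega_{\lambda_K}(\widehat\theta^{\{K\}})\le\lambda_K/4$ and $L\in[\rho_+(1),2\rho]$. This holds for $K=0$. Suppose that it holds for $K-1$. Since $4B_{\lambda_{K-1}}=4B_{\lambda_K}/\eta^2\le5B_{\lambda_K}$, inequality (4.8) places $\widehat\theta^{\{K-1\}}$ in $\Omega_{\lambda_K}$. Theorems 4.4 and 4.5 therefore apply throughout stage $K$. The stage terminates by (4.6), and the claim holds for $K$.

*Result (1).* If CCDA makes $T\ge2$ iterations, its test fails at $t=T-2$. Theorem 4.4 then gives $\delta_0^2<\frac23C_2^2q^{T-2}$. Since $\widetilde\rho_-(1)\nu\le\rho_+^2(\bar s)$ and $\bar s\ge26$, we have $q\ge26/27$, so $q^2>2/3$. Hence $\delta_0^2<C_2^2q^T$, that is, $T<C_1\log(C_2/\delta_0)$.

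*Result (2).* Let $X=C_3\log(C_4/\delta_K)$, and note that $X\ge2\log40/\log(8/7)>3$. If stage $K$ makes $M\ge2$ iterations, its test fails at $m=M-2$. By (4.6) and Bernoulli's inequality,
$$\delta_K^2<84\kappa s^*\Big(1-\frac1{2\kappa}\Big)^{M-2}\le C_4^2\Big(1-\frac1{8\kappa}\Big)^{4(M-2)}.$$
Thus $M<2+X/4<X$.

*Result (3).* Each proximal gradient iteration calls CCDA once, so we multiply the bounds in (1) and (2) and sum over $K$.

*Result (4).* For $K<N$, (4.8) and Lemma 4.2 give
$$\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\bar\theta^{\lambda_N})\le4B_{\lambda_K}+2B_{\lambda_N}\le6B_{\lambda_K}.$$
For $K=N$, apply (4.2) at $\widehat\theta^{\{N\}}$, and then (4.7) to both $\widehat\theta^{\{N\}}$ and $\bar\theta^{\lambda_N}$:
$$\mathcal F_{\lambda_N}(\widehat\theta^{\{N\}})-\mathcal F_{\lambda_N}(\bar\theta^{\lambda_N})\le\delta_N\lambda_N\|\widehat\theta^{\{N\}}-\bar\theta^{\lambda_N}\|_1\le\frac{32}5\delta_NB_{\lambda_N}.$$
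Both constants are below $7$. □
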